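# Comparing distributions after whitening: what the ℓ1 kernel statistic measures

Claude

*Autonomous unpublished manuscript*

**Abstract.** What does the L1-ME two-sample statistic measure, and what is gained by optimizing its test locations? The statistic is the ℓ1 norm of a whitened difference of mean embeddings, so it depends on the basis that whitening selects. We show that the locations can always steer this basis so that the difference becomes nearly flat. Any $J_0$ locations can be repeated, $O(\varepsilon^{-3/2}J_0\log 2J_0)$ times in all, so that the normalized ℓ1 criterion reaches $1-\varepsilon$ times their ℓ2 criterion. The bound does not depend on the kernel, the distributions, the dimension or the regularization. It follows that, for every bounded continuous characteristic kernel, the optimized criterion converges to an explicit function of Le Cam's divergence. In the frequency domain, exactly half of the efficiency is lost on symmetric problems. When whitening uses uncentered second moments, locations drawn from the pooled data yield the total variation distance, at any fixed bandwidth. For narrow kernels, under a conditioning constraint, optimized locations then have limiting density proportional to $(p-q)^2/(p+q)$.

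---

Linear-time kernel two-sample tests evaluate the difference of two mean embeddings at $J$ locations, whiten it, and take its norm [2, 6]. Scetbon and Varoquaux [17] proposed the ℓ1 norm, on the grounds that analytic kernels make this difference dense. They choose the locations by maximizing the resulting statistic. Yet nonzero coordinates are not enough for the ℓ1 norm to be efficient: the coordinates must have comparable sizes after whitening. To our knowledge, it has not been asked whether optimization can achieve this, or which distance between distributions the statistic then estimates.

We start by recalling the two power criteria and what is known about them. Our main result is that repeating locations always flattens the whitened difference. Its proof combines the Borsuk–Ulam theorem with a perturbation bound that involves no condition number. We deduce the limit of the optimized criterion and treat its frequency-domain version. We then turn to an uncentered variant, for which we identify both the limit at sampled locations and the distribution of optimized ones. We close with two synthetic problems from [17].

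## 1 Prior art: whitened embeddings and their power criteria

Let $P\ne Q$ be Borel probability measures on $\mathbb R^d$, observed through samples of sizes $\rho t$ and $(1-\rho)t$, with $0<\rho<1$. Put $\kappa=\rho(1-\rho)$. Throughout, $k$ is a continuous positive definite kernel with $|k|\le1$. For locations $V=(T_1,\dots,T_J)$, let $\Gamma_V$ be their empirical measure, let $Z(x)=(k(x,T_j))_{j\le J}$, and define
$$S=\mathbb E_PZ-\mathbb E_QZ,\qquad \Sigma=\frac{\operatorname{Cov}_PZ}{\rho}+\frac{\operatorname{Cov}_QZ}{1-\rho},\qquad v=(\Sigma+\gamma I)^{-1/2}S .$$
The square root is the symmetric one, and $\gamma>0$ unless stated otherwise. The two criteria are
$$\Lambda_1(V)=\|v\|_1/\sqrt J,\qquad \Lambda_2(V)=\|v\|_2 .$$
With hats denoting empirical versions, the L1-ME statistic is $\sqrt{tJ}\,\hat\Lambda_1$ and its ℓ2 counterpart is $t\hat\Lambda_2^2$. We write $\Lambda_i^*(J)$ for the supremum of $\Lambda_i$ over $J$ locations.

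This normalization makes the criteria comparable. For $\xi\sim\mathcal N(0,I_J)$, the norm $\|\xi\|_1$ is a maximum of $2^J$ variables with law $\mathcal N(0,J)$, so $-2\log\mathbb P(\|\xi\|_1>x)\sim x^2/J$. The p-values $\hat p_1,\hat p_2$ read from the Nakagami-sum and chi-squared tables therefore satisfy
$$-\tfrac2t\log\hat p_i\to\Lambda_i(V)^2\quad\text{almost surely.}$$
Thus $\Lambda_i^2$ is an approximate Bahadur slope, the measure used to compare kernel tests in [7]. We call $\Lambda_1^2/\Lambda_2^2$ the *efficiency*. It is at most 1, with equality exactly when $v$ is *flat*, meaning that all $|v_j|$ are equal.

The ℓ2 criterion is a signal-to-noise ratio maximized over the span of the features [9, 18]. Its ceiling was computed by Harchaoui, Bach and Moulines [4]. Set
$$M=(1-\rho)P+\rho Q,\qquad h=\frac{d(P-Q)}{dM},\qquad \Delta=\kappa\int h^2dM\in(0,1].$$
The ceiling is $\bar\Lambda=\sqrt{\Delta/(1-\Delta)}$, possibly infinite. For $\rho=1/2$, $\Delta=\frac12\int\frac{(p-q)^2}{p+q}$ is Le Cam's divergence.

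Less is known for ℓ1. Proposition 3.1 of [17] says that, for large samples and with high probability, the unwhitened ℓ1 test rejects whenever the ℓ2 test does. Since both tests are consistent, the converse also holds, so this does not rank them. Pinelis [14, 15] compared the two norms for a given Gaussian mean vector and showed that flat vectors are the most favorable to ℓ1. Here the vector is itself produced by a matrix square root, typically of a very ill-conditioned matrix. The question is which vectors can arise.

## 2 Optimized locations flatten the whitened difference

### 2.1 A bound that holds for every kernel

Repeating a location adds no new feature. It does rotate $v$, because symmetric whitening is sensitive to rescaling [8]. This freedom is always sufficient (proof in supp. mat. A.1):

**Theorem 2.1.** *Let $V$ consist of $J_0$ locations, let $0<\varepsilon<1$, and let $J$ be an integer with*
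$$J\ge 6\,\varepsilon^{-3/2}J_0\lceil\log_2 2J_0\rceil .$$
*There is a list $V'$ of $J$ locations, obtained by repeating those of $V$, such that $\Lambda_1(V')\ge(1-\varepsilon)\Lambda_2(V)$. In particular,*
$$(1-\varepsilon)\,\Lambda_2^*(J_0)\le\Lambda_1^*(J)\le\Lambda_2^*(J).\tag{1}$$

The proof uses only that $\Sigma$ is positive semidefinite, so the theorem also holds for the empirical criteria, on every data set.

At this level of generality, $J$ must be at least of order $J_0/\varepsilon$. Take $\varepsilon<1/3$, $\Sigma=I$, and a unit vector $S$ with $S_j^2=3\varepsilon/(J_0-1)$ for $j\ge2$. If $J\le (J_0-1)/(12\varepsilon)$, every integer multiplicity $n_j\ge0$ satisfies $\big|\sqrt{n_j/J}-|S_j|\big|\ge|S_j|$ for $j\ge2$. Hence $\Lambda_1(V')\le\sum_j\sqrt{n_j/J}\,|S_j|\le1-3\varepsilon/2$, while $\Lambda_2(V)\to1$ as $\gamma\to0$.

### 2.2 The limit of the optimized criterion

We can now identify what the optimized test measures. Exact repetitions and regularization are not essential (supp. mat. A.2):

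**Theorem 2.2.** *Let $k$ be characteristic and $\gamma>0$ be fixed. Then*
$$\lim_{J\to\infty}\Lambda_1^*(J)=\sqrt{\frac{\Delta}{1-\Delta}}=\bar\Lambda .$$
*If $\Delta<1$, every sequence of locations with $\Lambda_1(V_J)\to\bar\Lambda$ is asymptotically flat:*
$$\frac1J\sum_{j=1}^J\big(\sqrt J\,|v_j|-\bar\Lambda\big)^2\to0 .$$
*If $k$ is also analytic and $M$ has infinite support, these conclusions and (1) hold for $\gamma=0$, with suprema taken over locations for which $\Sigma$ is invertible.*

The density heuristic of [17] thus holds in its strongest form once the locations are optimized. Section 4 shows that analyticity alone does not give this.

### 2.3 The frequency domain

The L1-SCF test uses two features per frequency, $f(x)\cos(T_j^\top x)$ and $f(x)\sin(T_j^\top x)$, where $f>0$ is bounded, continuous and even. The normalized criterion is now $\Lambda_1=\|v\|_1/\sqrt{2J}$. The two features cannot be repeated separately, which limits flattening (supp. mat. A.3):

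**Proposition 2.1.** *For these features and fixed $\gamma>0$, we have $\Lambda_2^*(J)\to\bar\Lambda$ and $\liminf\Lambda_1^*(J)\ge\bar\Lambda/\sqrt2$. If $P$ and $Q$ are both symmetric about the origin, then $\Lambda_1^*(J)\to\bar\Lambda/\sqrt2$.*

## 3 Total variation and the distribution of the locations

In this section we whiten with the uncentered matrix
$$\Sigma^\circ=\frac{\mathbb E_PZZ^\top}{\rho}+\frac{\mathbb E_QZZ^\top}{1-\rho},$$
and write $v^\circ,\Lambda_i^\circ$ for the resulting quantities. They satisfy $\Lambda_1^\circ\le\Lambda_2^\circ\le\sqrt\Delta$. Since $\Sigma^\circ\succeq\Sigma$, the limiting null covariance of $\sqrt t\,\hat v^\circ$ is at most $I$. By Anderson's inequality [1], the threshold of [17] remains asymptotically valid at fixed $V$.

### 3.1 Sampling the locations from the data

Call $k$ *integrally strictly positive definite* if $\iint k\,d\mu\,d\mu>0$ for every nonzero finite signed measure $\mu$. Gaussian kernels have this property. Let $\mathrm{TV}(P,Q)=\frac12\int|h|\,dM$. The limit at pooled locations does not depend on the kernel (supp. mat. B.1):

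**Theorem 3.1.** *Let $k$ be integrally strictly positive definite. If $\Gamma_{V_J}\to M$ weakly and $\gamma_J/J\to0$, then*
$$\Lambda_1^\circ(V_J)\to2\sqrt\kappa\;\mathrm{TV}(P,Q),\qquad \Lambda_2^\circ(V_J)\to\sqrt\Delta .$$

Without whitening, the $L^1$ distance between smoothed distributions recovers total variation in general only as the bandwidth vanishes [3, 5]. Here the kernel is fixed. Whitening undoes the smoothing, and in effect forms a regularized density-ratio estimate, which [16] constructs explicitly.

### 3.2 Where optimized locations go

Let $\nu=(\kappa/\Delta)\,h^2M$. For $\rho=1/2$, this probability measure has density proportional to $(p-q)^2/(p+q)$. Let $d_{\rm BL}(\mu,\nu)$ be the supremum of $|\int\phi\,d(\mu-\nu)|$ over 1-Lipschitz functions with $|\phi|\le1$. A nearly maximal ℓ1 criterion forces the locations to follow $\nu$ (supp. mat. B.2):

**Theorem 3.2.** *Let $k(x,y)=e^{-\|x-y\|^2/2\sigma^2}$. For any $V$, put $\varepsilon=1-\Lambda_1^\circ(V)/\sqrt\Delta$. Then*
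$$d_{\rm BL}(\Gamma_V,\nu)\le3\sqrt{2\varepsilon}+\sigma\Big(1+\sqrt{\|\Sigma^\circ\|/\gamma}\Big)\sqrt{\log\Big(e+\frac J{\kappa\gamma}\Big)} .$$

Here $\|\cdot\|$ is the operator norm. The bound requires no smoothness, and its constants do not depend on $d$. Both terms can vanish together (supp. mat. B.3):

**Theorem 3.3.** *Let $P,Q$ have bounded densities and fix $\gamma>0$. Take Gaussian kernels of width $\sigma_J$, and numbers $c_J$, such that*
$$J\sigma_J^{2d}\to\infty,\qquad c_J/(J\sigma_J^{2d})\to\infty,\qquad c_J\sigma_J^2\log J\to0 .$$
*Let $\mathcal V_J$ be the set of lists of $J$ locations with $\|\Sigma^\circ\|\le c_J$.*

1. *Locations drawn i.i.d. from a bounded density $g>0$ belong to $\mathcal V_J$ with probability tending to one. In probability,*
$$\Lambda_1^\circ\to\sqrt\Delta\int\sqrt{g\,\tfrac{d\nu}{dx}}\,dx,\qquad\Lambda_2^\circ\to\sqrt\Delta .$$
2. *We have $\sup_{\mathcal V_J}\Lambda_1^\circ\to\sqrt\Delta$. Every sequence $V_J\in\mathcal V_J$ that attains this supremum up to $o(1)$ satisfies $\Gamma_{V_J}\to\nu$ weakly.*

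One may take $\sigma_J=J^{-1/(2d+1)}$ and $c_J=\sigma_J^{-3/2}$. For $d=1$, the choice $\sigma_J=J^{-2/5}$, $c_J=J^{2/3}$ eventually removes the constraint, because $\operatorname{tr}\Sigma^\circ=O(J\sigma_J)$.

This gives a precise sense in which the ℓ1 geometry is more interpretable. Asymptotically ℓ2-optimal locations can follow any bounded positive density. Asymptotically ℓ1-optimal locations must give each region its share of the divergence.

### 3.3 Centering and finite samples

Theorem 3.2 has no general analogue for the centered statistic. Suppose that $P$ and $Q$ have the same two-point support. Every feature that separates the two points is then optimal, so a single location at either point has $\Lambda_1\to\bar\Lambda$ as $\sigma=\gamma\to0$. On mirror-symmetric problems with small $\Delta$, however, centering has little effect (supp. mat. B.4):

**Proposition 3.1.** *Let $\rho=1/2$ and $\Delta<1$. Let $\tau$ be a measurable involution that exchanges $P$ and $Q$ and satisfies $k(\tau x,\tau y)=k(x,y)$. If $V$ consists of pairs $(T,\tau T)$, then*
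$$\|v-v^\circ\|_2\le\Delta^{3/2}/(1-\Delta).$$

A standard uniform bound, similar in purpose to one in [6], transfers the limits to data (supp. mat. B.5):

**Proposition 3.2.** *If $0<\gamma\le J$, then $\sup_V\|\hat v-v\|_2=O_{\mathbb P}\big((J/\gamma)^{3/2}t^{-1/2}\big)$, with constants depending only on $\rho$. The same holds for $v^\circ$.*

When $(J/\gamma)^3=o(t)$, the limits above therefore hold in probability for the empirical criteria and for locations optimized on data. For example, let $\rho=1/2$, let $G$ be the Gram matrix of the pooled sample, and let $y\in\{\pm1\}^t$ be the labels. Taking the sample itself as $V$ and $\gamma=4\eta t$ in Theorem 3.1 gives
$$\tfrac1t\big\|(G^2+\eta t^2I)^{-1/2}Gy\big\|_1\to\mathrm{TV}(P,Q)$$
in probability, whenever $\eta\to0$ and $t\eta^3\to\infty$. We claim no uniformity in $(P,Q)$.

## 4 Two synthetic problems

We take $\rho=1/2$ and an isotropic Gaussian kernel of any fixed width. Both examples concern the centered statistics of [17].

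**Gaussian mean difference.** Let $P=\mathcal N(0,I)$ and $Q=\mathcal N(ae_1,I)$. Then $h(x)=-2\tanh(a(x_1-a/2)/2)$, so $\mathrm{TV}\sim a/\sqrt{2\pi}$ and $\Delta\sim a^2/4$ as $a\downarrow0$. Draw locations from $M$ and add their mirror images across $x_1=a/2$. By Theorem 3.1 and Proposition 3.1, the limiting efficiency of L1-ME is $2/\pi+o(1)$ as $a\downarrow0$. By Theorem 2.2, optimization raises it to 1.

**Gaussian variance difference.** Let $P=\mathcal N(0,I)$ and $Q=\mathcal N(0,\operatorname{diag}(2,1,\dots,1))$. As $J\to\infty$, the optimized L1-ME test has efficiency 1 and the optimized L1-SCF test has efficiency $1/2$.

**Discussion:** Slopes describe small p-values. At a fixed level, extra locations cost degrees of freedom, and ℓ1 can beat ℓ2 on flat vectors [14]. Our results therefore do not contradict the small-$J$ experiments of [17]. They also concern global optima, which gradient ascent may miss. We do not know whether the logarithm and the exponent $3/2$ in Theorem 2.1 are necessary, nor whether the constraint in Theorem 3.3 can be dropped for $d\ge2$.

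## 5 Conclusion

Optimizing the L1-ME criterion flattens the whitened difference of embeddings. The criterion then matches its ℓ2 counterpart with a near-linear number of locations (Theorem 2.1) and converges to a function of Le Cam's divergence (Theorem 2.2). With uncentered whitening, pooled locations give total variation (Theorem 3.1), and optimized locations show how the divergence is spread over the sample space (Theorems 3.2 and 3.3).

# Supplementary materials

## A Optimized locations flatten the whitened difference

### A.1 Proof of Theorem 2.1

We allow $b$ features per location, so as to cover both ME ($b=1$) and SCF ($b=2$). Put $r=bJ_0$ and $\ell=\lceil\log_22r\rceil$. For $x\in\mathbb R^r$, write $x_j\in\mathbb R^b$ for its $j$-th block. We show that if $J\ge6\varepsilon^{-3/2}J_0\ell$, some repeated list of length $J$ has a whitened vector $v'$ with
$$\|v'\|_1\ge(1-\varepsilon)\sqrt J\,\|v\|_2 .\tag{2}$$
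We may assume $S\neq0$. The proof also covers $\gamma=0$ with $\Sigma$ invertible, provided the inverse square root of the repeated covariance is taken on its range.

For $w\in[1,\infty)^{J_0}$, define
$$D_w=\operatorname{diag}(\sqrt{w_j}\,I_b),\qquad H_w=(D_w\Sigma D_w+\gamma I)^{1/2},\qquad v(w)=H_w^{-1}D_wS .$$

**Lemma 1.** *If location $j$ appears $n_j\ge1$ times, then*
$$\|v'\|_1=\sum_j\sqrt{n_j}\,\|v(n)_j\|_1,\qquad \|v'\|_2^2=\|v(n)\|_2^2=S^\top(\Sigma+\gamma D_n^{-2})^{-1}S\ge\|v\|_2^2 .$$

*Proof.* Let $O$ replace each block $x_j$ by $n_j$ copies of $x_j/\sqrt{n_j}$, so that $O^\top O=I$. The repeated list has $S'=OD_nS$ and $\Sigma'=OD_n\Sigma D_nO^\top$. Hence $(\Sigma'+\gamma I)O=OH_n^2$, which gives $v'=Ov(n)$ and the identities. The inequality follows from $D_n^{-2}\preceq I$. ∎

Flatness thus asks for weights proportional to the squared coordinates that those same weights produce. This self-consistency is reminiscent of Lewis's change of density [11]. Here it is obtained by topology.

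**Lemma 2.** *Let $x\mapsto w(x)\in[1,\infty)^{J_0}$ be continuous and even on the unit sphere of $\mathbb R^r$. There is a unit vector $x$ with $x=v(w(x))/\|v(w(x))\|_2$.*

*Proof.* The map $\Psi(x)=D_{w(x)}^{-1}H_{w(x)}x$ is continuous, odd and nowhere zero. The Borsuk–Ulam theorem states that a continuous odd map from the unit sphere of $\mathbb R^r$ to $\mathbb R^{r-1}$ has a zero. Apply it to the projection of $\Psi$ onto $S^\perp$. We obtain $\Psi(x)=cS$ with $c\ne0$, that is, $x=c\,v(w(x))$. Replacing $x$ by $-x$ if necessary makes $c>0$. ∎

It remains to round the weights. For $\gamma=0$, perturbation bounds free of the condition number are due to Li [12], and the logarithmic bound on the Schur multiplier below is known [10, 13]. We need a version that is uniform in $\gamma$, and prove it in full.

**Lemma 3.** *For all $w,w'\in[1,\infty)^{J_0}$,*
$$\left\|\frac{v(w)}{\|v(w)\|_2}-\frac{v(w')}{\|v(w')\|_2}\right\|_2\le\frac\ell2\max_j\Big|\log\frac{w_j'}{w_j}\Big| .$$

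*Proof.* For $s_1,\dots,s_r>0$, let $c_{ij}=(s_j-s_i)/(s_i+s_j)$. We first show that the entrywise product with any matrix $X$ satisfies
$$\|c\circ X\|\le(\ell-1)\|X\|.\tag{3}$$
If the $\xi_i$ are independent exponential variables of rates $s_i$, then $c_{ij}=\mathbb E\operatorname{sign}(\xi_i-\xi_j)$. By convexity and relabeling, it suffices to treat $c_{ij}=\operatorname{sign}(i-j)$.

Write the indices $0,\dots,r-1$ with $\ell-1$ binary digits, and group the pairs $i\ne j$ by the first digit at which they differ. Each group contributes a block-diagonal matrix with blocks $\begin{pmatrix}0&-X'\\X''&0\end{pmatrix}$, where $X',X''$ are submatrices of $X$. Each contribution has norm at most $\|X\|$, which proves (3).

Now let $E=\frac12\operatorname{diag}(\log(w_j'/w_j)I_b)$ and follow the path $D=e^{\theta E}D_w$, $0\le\theta\le1$. Differentiating $H^2=D\Sigma D+\gamma I$ and $Hv=DS$ gives
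$$H\dot H+\dot HH=EH^2+H^2E-2\gamma E,\qquad \dot v=\Omega v,\quad\text{where }\Omega=H^{-1}(EH-\dot H).$$
Fix $\theta$ and work in an orthonormal eigenbasis of $H$, with eigenvalues $s_i$. Then
$$\Omega_{ij}=\frac{E_{ij}}{s_i}\Big(s_j-\frac{s_i^2+s_j^2-2\gamma}{s_i+s_j}\Big)=E_{ij}\Big[\Big(1-\frac\gamma{s_i^2}\Big)c_{ij}+\frac\gamma{s_i^2}\Big].$$
So $\Omega=(I-\gamma H^{-2})(c\circ E)+\gamma H^{-2}E$. Since $0\preceq\gamma H^{-2}\preceq I$, (3) gives $\|\Omega\|\le\ell\|E\|$. The unit vector $v/\|v\|_2$ moves at speed at most $\|\Omega\|$, and integrating over $\theta$ finishes the proof. ∎

We now prove (2). Let $L=\lceil\ell/\sqrt\varepsilon\rceil$ and $N=J-J_0L$. Since $L\le2\ell/\sqrt\varepsilon$, we have $N/J\ge1-\varepsilon/3$. Apply Lemma 2 to
$$w_j(x)=L+N\|x_j\|_2^2,$$
and let $x$ and $w=w(x)$ be the result.

The $w_j$ sum to $J$, so they can be rounded up or down to integers $n_j\ge L$ that also sum to $J$. Then $|\log(n_j/w_j)|\le1/L$. By Lemma 3, the unit vector $y=v(n)/\|v(n)\|_2$ satisfies
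$$\|x-y\|_2\le\ell/(2L)\le\sqrt\varepsilon/2 .$$

Define unit vectors in $\mathbb R^{J_0}$ by $a_j=\sqrt{n_j/J}$, $\bar x_j=\|x_j\|_2$ and $\bar y_j=\|y_j\|_2$. Since $n_j\ge w_j-1\ge N\bar x_j^2$, we have $\langle a,\bar x\rangle\ge\sqrt{N/J}\ge1-\varepsilon/3$. Hence
$$1-\langle a,\bar y\rangle=\tfrac12\|a-\bar y\|_2^2\le\|a-\bar x\|_2^2+\|\bar x-\bar y\|_2^2\le\tfrac{2\varepsilon}3+\tfrac\varepsilon4<\varepsilon .$$
Lemma 1 gives $\|v'\|_1\ge\sqrt J\,\langle a,\bar y\rangle\,\|v\|_2$, which proves (2). The upper bound in (1) is the Cauchy–Schwarz inequality. ∎

### A.2 Proof of Theorem 2.2

Write $k_T=k(\cdot,T)$ and take inner products in $L^2(M)$. If $u\ne0$ is orthogonal to the constants, then $uM$ is a nonzero multiple of a difference of two distinct probability measures. As $k$ is characteristic,
$$T\mapsto\langle u,k_T\rangle\ \text{ is a nonzero element of the RKHS.}\tag{4}$$
In particular, the constants and the $k_T$ span a dense subspace of $L^2(M)$.

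**The case $\gamma>0$.** We first recover the ceiling of [4]. For nonconstant $\varphi\in L^2(M)$, the law of total variance gives
$$\frac{(\mathbb E_P\varphi-\mathbb E_Q\varphi)^2}{\operatorname{Var}_P\varphi/\rho+\operatorname{Var}_Q\varphi/(1-\rho)}=\frac{a(\varphi)}{1-a(\varphi)},\qquad a(\varphi)=\frac{\kappa\langle \varphi,h\rangle^2}{\operatorname{Var}_M\varphi}.$$
Since $h$ has mean zero, $a(\varphi)\le\Delta$, with equality at $\varphi=h$. Moreover, $a$ is continuous at $h$ and is unchanged by adding constants. Taking $\varphi=c^\top Z$ in
$$\Lambda_2(V)^2=\sup_{c\ne0}\frac{(c^\top S)^2}{c^\top\Sigma c+\gamma\|c\|_2^2}\tag{5}$$
shows that $\Lambda_2\le\bar\Lambda$.

By density, $a(c^\top Z)$ can be made arbitrarily close to $\Delta$. By Lemma 1, repeating every location $n$ times replaces $\gamma$ by $\gamma/n$ in (5). Hence $\sup_J\Lambda_2^*(J)=\bar\Lambda$. Now (1) shows that both $\Lambda_1^*(J)$ and $\Lambda_2^*(J)$ tend to $\bar\Lambda$. Flatness follows from
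$$\frac1J\sum_j\big(\sqrt J|v_j|-\bar\Lambda\big)^2=\Lambda_2^2-2\bar\Lambda\Lambda_1+\bar\Lambda^2\le2\bar\Lambda(\bar\Lambda-\Lambda_1).$$

**The case $\gamma=0$.** We first show that lists with invertible $\Sigma$ are dense. Let $\mathcal C\subset L^2(M)$ be the space of functions that are constant $P$-a.s. and constant $Q$-a.s. It has dimension at most 2, and $\Sigma$ is invertible exactly when the $k_{T_j}$ are linearly independent modulo $\mathcal C$.

Given $T_1,\dots,T_{j-1}$, choose $u\neq0$ orthogonal to $\mathcal C$ and to their features. This is possible because $L^2(M)$ is infinite-dimensional. The RKHS of a bounded analytic kernel consists of analytic functions [2]. By (4), $\langle u,k_T\rangle\ne0$ for a dense set of $T$, and any such point can serve as $T_j$. Density follows by induction. Perturbing the locations in (5) then gives $\sup_J\Lambda_2^*(J)=\bar\Lambda$ as before.

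It remains to prove (1). Let $V$ have invertible covariance, and let $V'$ be the repeated list from A.1. The range of $\Sigma'^{1/2}=OH_nO^\top$ consists of the vectors that are constant on each group of copies. Thus $\operatorname{sign}(v')=\Sigma'^{1/2}c$ for some $c$, and $\|v'\|_1=c^\top S'$. Let $W\to V'$ through lists with invertible covariance. Then
$$c^\top S_W=\langle\Sigma_W^{1/2}c,v_W\rangle\le\|\Sigma_W^{1/2}c\|_\infty\|v_W\|_1 .$$
The left side tends to $\|v'\|_1$, and $\|\Sigma_W^{1/2}c\|_\infty\to1$. Hence $\Lambda_1^*(J)\ge\|v'\|_1/\sqrt J$. Together with (2), this gives (1), and the other conclusions follow as above. ∎

### A.3 Proof of Proposition 2.1

If $u\in L^2(M)$ is orthogonal to all SCF features, the measure $ufM$ has zero Fourier transform, so $u=0$. The argument of A.2 therefore gives $\sup_J\Lambda_2^*(J)=\bar\Lambda$. By (5), $\Lambda_2^*$ is nondecreasing, so it converges to $\bar\Lambda$. Inequality (2) with $b=2$ gives $\liminf\Lambda_1^*(J)\ge\bar\Lambda/\sqrt2$.

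If $P$ and $Q$ are symmetric, the sine coordinates of $S$ vanish, as do all covariances between sine and cosine features. Hence the $J$ sine coordinates of $v$ vanish, and $\Lambda_1\le\Lambda_2/\sqrt2\le\bar\Lambda/\sqrt2$. ∎

## B Total variation and the distribution of the locations

For $i=1,2$, equip $\mathbb R^J$ with the norms $|u|_i=(J^{-1}\sum_j|u_j|^i)^{1/i}$, and use the inner product of $|\cdot|_2$. Note that $|u|_1\le|u|_2$. Define $A:L^2(M)\to\mathbb R^J$ by $(A\varphi)_j=\langle k_{T_j},\varphi\rangle$. Then
$$S=Ah,\qquad AA^*=\frac\kappa J\Sigma^\circ,\qquad A^*A=\int k_T\otimes k_T\,d\Gamma_V(T).$$
Put $\lambda=\kappa\gamma/J$ and
$$F=(AA^*+\lambda)^{-1/2}A=A(A^*A+\lambda)^{-1/2}.$$
This operator is a contraction, and $\Lambda_i^\circ=\sqrt\kappa\,|Fh|_i\le\sqrt\Delta$. For every $\varphi\in L^2(M)$, contractivity also gives
$$|Fh-A\varphi|_2\le\|h-(A^*A+\lambda)^{1/2}\varphi\|.\tag{6}$$

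We use the following standard fact, which follows by polynomial approximation: on bounded sets of positive operators, the square root is uniformly continuous in norm and preserves strong convergence.

### B.1 Proof of Theorem 3.1

Let $K$ be the integral operator of $k$ on $L^2(M)$. It is positive and injective, so its range is dense. Since $K^2=\int k_T\otimes k_T\,dM(T)$,
$$\|A^*A-K^2\|_{\rm HS}^2=\iint\langle k_T,k_{T'}\rangle^2\,d(\Gamma_{V_J}-M)^{\otimes2}(T,T')\to0,$$
because the integrand is bounded and continuous. As $\lambda\to0$ and $K\succeq0$, it follows that $(A^*A+\lambda)^{1/2}\to K$.

Fix $\eta>0$ and choose $\varphi$ with $\|h-K\varphi\|\le\eta$. By (6), $\limsup|Fh-A\varphi|_2\le\eta$. The vector $A\varphi$ lists the values of the bounded continuous function $K\varphi$ at the locations, so $|A\varphi|_i\to\|K\varphi\|_{L^i(M)}$. Every limit point of $|Fh|_i$ is therefore within $2\eta$ of $\|h\|_{L^i(M)}$. Let $\eta\to0$. ∎

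### B.2 Proof of Theorem 3.2

Let $\phi$ be 1-Lipschitz with $|\phi|\le1$. It acts by multiplication on $L^2(M)$, and on $\mathbb R^J$ through the values $\phi(T_j)$. The key step is that whitening almost commutes with $\phi$.

**Lemma 4.** *With $R=\sqrt{\log(e+1/\lambda)}$, we have $\|\phi F-F\phi\|\le\sigma R\,(1+\|A\|/\sqrt\lambda)$.*

*Proof.* The function $se^{-s^2/2}$ decreases for $s\ge1$, and $e^{-R^2/2}\le\sqrt\lambda$. Separating the cases $\|x-T\|\le\sigma R$ and $\|x-T\|>\sigma R$ gives
$$|\phi(T)-\phi(x)|\,k(x,T)\le\sigma R\,\big(k(x,T)+\sqrt\lambda\big).$$
The constant kernel 1 defines an operator of norm 1, so $\|\phi A-A\phi\|\le\sigma R(\|A\|+\sqrt\lambda)$.

We pass from $A$ to $F$ by the usual resolvent argument. On the complexification of $L^2(M)\oplus\mathbb R^J$, consider the self-adjoint operator
$$\mathcal D=\begin{pmatrix}\sqrt\lambda&A^*\\A&-\sqrt\lambda\end{pmatrix},\qquad \mathcal D^2=\begin{pmatrix}A^*A+\lambda&0\\0&AA^*+\lambda\end{pmatrix}.$$
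Then $F$ is the lower-left block of
$$\operatorname{sign}\mathcal D=\frac1\pi\int_0^\infty\big[(\mathcal D+\mathrm iy)^{-1}+(\mathcal D-\mathrm iy)^{-1}\big]dy .$$
Each resolvent $X$ has norm at most $(\lambda+y^2)^{-1/2}$ and satisfies $[\phi,X]=-X[\phi,\mathcal D]X$. Also, $\|[\phi,\mathcal D]\|=\|\phi A-A\phi\|$. Therefore
$$\|\phi F-F\phi\|\le\|\phi A-A\phi\|\cdot\frac2\pi\int_0^\infty\frac{dy}{\lambda+y^2}=\frac{\|\phi A-A\phi\|}{\sqrt\lambda}.\qquad∎$$

Let $h_0=h/\|h\|$ and $u=Fh_0$. Then $\nu=h_0^2M$, $|u|_1=1-\varepsilon$ and $|u|_2\le1$. Thus $J^{-1}\sum_j(|u_j|-1)^2\le2\varepsilon$, and Cauchy–Schwarz gives $J^{-1}\sum_j|u_j^2-1|\le2\sqrt{2\varepsilon}$. Consequently,
$$\Big|\int\phi\,d\Gamma_V-\langle u,\phi u\rangle\Big|\le2\sqrt{2\varepsilon}.$$
Next, $\|F^*u-h_0\|^2=\|F^*u\|^2-2|u|_2^2+1\le1-|u|_2^2\le2\varepsilon$. Since
$$\langle u,\phi u\rangle=\langle F^*u,\phi h_0\rangle+\langle u,(\phi F-F\phi)h_0\rangle,$$
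we obtain
$$\Big|\langle u,\phi u\rangle-\int\phi\,d\nu\Big|\le\sqrt{2\varepsilon}+\|\phi F-F\phi\| .$$
Add the two bounds and apply Lemma 4, noting that $\|A\|^2/\lambda=\|\Sigma^\circ\|/\gamma$. ∎

### B.3 Proof of Theorem 3.3

The assumptions imply $c_J\to\infty$ and $\sigma=\sigma_J\to0$. Let $m$ be the density of $M$, let $\psi$ be the $\mathcal N(0,\sigma^2I)$ density, and put $z=(2\pi\sigma^2)^{d/2}$. Replacing $(A,\lambda)$ by $(\tilde A,\tilde\lambda)=(A/z,\lambda/z^2)$ leaves $F$ unchanged, and $\tilde\lambda\to0$.

**Part 1.** The operator $\tilde A^*\tilde A$ is an average of $J$ i.i.d. rank-one operators, each of Hilbert–Schmidt norm at most $\|m\|_\infty/z$. Their mean is
$$B_\sigma\varphi=\psi*\big(g\cdot(\psi*(m\varphi))\big),\qquad\|B_\sigma\|\le\|g\|_\infty\|m\|_\infty .$$
Hence $\mathbb E\|\tilde A^*\tilde A-B_\sigma\|_{\rm HS}^2\le\|m\|_\infty^2/(Jz^2)\to0$. In particular, $\|\Sigma^\circ\|=Jz^2\|\tilde A\|^2/\kappa=O_{\mathbb P}(J\sigma^{2d})$, so $\mathbb P(V\in\mathcal V_J)\to1$.

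Convolution with $\psi$ tends strongly to the identity on $L^2(dx)$. Since $g$ and $m$ are bounded, $B_\sigma\varphi\to gm\varphi$ in $L^2(M)$. For each $\varphi$, it follows that $(\tilde A^*\tilde A+\tilde\lambda)^{1/2}\varphi\to\sqrt{gm}\,\varphi$ in probability.

For $\eta>0$, put $h_\eta=h\,\mathbf 1\{gm>\eta\}$ and $\varphi=h_\eta/\sqrt{gm}$, with $\varphi=0$ where $gm\le\eta$. This function is bounded, because $|h|\le1/\min(\rho,1-\rho)$. By (6),
$$|Fh-\tilde A\varphi|_2\le\|h-h_\eta\|+o_{\mathbb P}(1).$$
The entries $(\psi*(m\varphi))(T_j)$ of $\tilde A\varphi$ are i.i.d. and uniformly bounded, and $\psi*(m\varphi)\to m\varphi$ in $L^1(dx)$. Thus $|\tilde A\varphi|_i^i\to\int|m\varphi|^ig\,dx$ in probability. This limit is $\int|h_\eta|\sqrt{gm}\,dx$ for $i=1$, and $\|h_\eta\|^2$ for $i=2$. Since $gm>0$ holds $M$-almost everywhere, letting $\eta\to0$ proves both limits.

**Part 2.** The density of $\nu$ is bounded. Apply Part 1 to the mixture $g$ of this density, with weight $1-\eta$, and a standard Gaussian density, with weight $\eta$. This gives
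$$\liminf_J\ \sup_{\mathcal V_J}\Lambda_1^\circ\ge\sqrt{(1-\eta)\Delta}$$
for every $\eta\in(0,1)$, so the supremum tends to $\sqrt\Delta$. Along an asymptotically maximizing sequence, the first term in Theorem 3.2 tends to zero. The second is $O(\sigma\sqrt{c_J\log J})=o(1)$. ∎

### B.4 Proof of Proposition 3.1

Let $\Pi$ swap the two coordinates of each pair, so that $Z\circ\tau=\Pi Z$. Put $\mu=\mathbb E_PZ+\mathbb E_QZ$. Then $\Pi S=-S$, $\Pi\mu=\mu$, the matrix $\Sigma^\circ$ commutes with $\Pi$, and
$$\Sigma=\Sigma^\circ-\mu\mu^\top-SS^\top .$$
The $(-1)$-eigenspace of $\Pi$ contains $S$ and is invariant under both matrices. On this space, $\Sigma=\Sigma^\circ-SS^\top$.

Let $C=\Sigma^\circ+\gamma I$. The identity $X^{-1/2}=\frac2\pi\int_0^\infty(X+y^2)^{-1}dy$ and the Sherman–Morrison formula give
$$v=\frac2\pi\int_0^\infty\frac{(C+y^2)^{-1}S}{1-S^\top(C+y^2)^{-1}S}\,dy .$$
The denominator lies in $[1-\Delta,1]$, because $S^\top C^{-1}S=\|v^\circ\|_2^2\le\Delta$. In an eigenbasis of $C$, each coordinate of $v$ is therefore that of $v^\circ$ times a factor in $[1,(1-\Delta)^{-1}]$. Thus $\|v-v^\circ\|_2\le\frac\Delta{1-\Delta}\sqrt\Delta$. ∎

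### B.5 Proof of Proposition 3.2

Here $\mathbb R^J$ carries its usual Euclidean norm. The evaluation map $E_V$ from the RKHS to $\mathbb R^J$ has norm at most $\sqrt J$. We have $S=E_V(\mu_P-\mu_Q)$ and $\Sigma=E_VCE_V^*$, where the mean embeddings $\mu_P,\mu_Q$ and the weighted covariance operator $C$ do not depend on $V$.

Let $\delta$ be the sum of the errors made in estimating $\mu_P-\mu_Q$ in RKHS norm and $C$ in Hilbert–Schmidt norm. The variance formula for averages of bounded Hilbert-valued variables gives $\mathbb E\delta=O(t^{-1/2})$, with a constant depending only on $\rho$. For all $V$ simultaneously,
$$\|\hat S-S\|_2\le\sqrt J\delta,\qquad\|\hat\Sigma-\Sigma\|\le J\delta,\qquad\|S\|_2\le2\sqrt J .$$
The integral formula for $X^{-1/2}$ in B.4 and the resolvent identity yield
$$\|(\hat\Sigma+\gamma I)^{-1/2}-(\Sigma+\gamma I)^{-1/2}\|\le\tfrac12\gamma^{-3/2}J\delta .$$
Hence $\|\hat v-v\|_2\le\big((J/\gamma)^{1/2}+(J/\gamma)^{3/2}\big)\delta$. Replacing $C$ by the weighted second-moment operator gives the same bound for $v^\circ$. ∎
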